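\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{openproblem}{Open problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\sph}{\Omega_n}
\newcommand{\EK}{\boldsymbol{K}}
\newcommand{\Hl}{H\!\ell}
\newcommand{\Gal}{\operatorname{Gal}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\PGL}{\mathrm{PGL}}

\title{Closed forms for the exact law of sample skewness:\\
elliptic integrals, a Shimura curve and monodromy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The skewness of a Gaussian sample of size $n$ has an
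algebraic density for $n=3$ (Fisher, 1930) and a Gauss
hypergeometric density for $n=4$ (McKay, 1933). We ask which
other sample sizes admit a formula built from Gauss functions
of algebraic arguments, elementary functions and indefinite
integrals, and prove that there is exactly one: $n=6$. First,
for every $n$ the density satisfies an explicit Fuchsian
equation of order $n-2$. Second, we solve the next two cases.
For $n=6$ the derivative of the density is an algebraic multiple
of one complete elliptic integral. For $n=5$ the density is
bimodal and is a product of Heun functions, whose equation
uniformises the Shimura curve of discriminant $10$. Third,
monodromy excludes every other hypergeometric formula. For
$n=5$ the obstruction is arithmetic. For $n\ge7$ the density
cannot be obtained by solving any chain of linear differential
equations of order less than $\max\{4,\lfloor2(n-2)/3\rfloor\}$.
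\end{abstract}

\section{Introduction}\label{sec:intro}

Let $X_1,\dots,X_n$ be independent $N(\mu,\sigma^2)$ variables
with central sample moments $m_r$, skewness $S_n=m_3/m_2^{3/2}$
and kurtosis $K_n=m_4/m_2^2$, and let $g_n$ be the density of
$S_n$. Two cases are classical: on their supports,
\begin{equation}\label{eq:classical}
g_3(s)=\frac{\sqrt2}{\pi(1-2s^2)^{1/2}},\qquad
g_4(s)=\frac1{2\sqrt3}\,{}_2F_1\Bigl(\frac13,\frac23;1;
1-\frac{3s^2}4\Bigr).
\end{equation}
\citet{Lawford2026} recently showed that the joint density of
$(S_4,K_4)$ is algebraic, recovered $g_4$ by integrating out the
kurtosis, and expressed the joint density of $(S_5,K_5)$ by one
complete elliptic integral. It is natural to ask whether the
skewness marginal is again hypergeometric, and for which $n$ the
list \eqref{eq:classical} can be continued. The answer is not
monotone in $n$: a hypergeometric formula exists if and only if
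$n\in\{3,4,6\}$ (Theorem~\ref{thm:main}).

The method starts from the polynomial whose roots are the
standardised residuals. Lawford works with its discriminant; we
use its coefficients. Green's formula on the residual sphere
links their conditional expectations given $S_n$ in a recurrence,
which stops because the polynomial has degree $n$. This gives a
differential equation for $g_n$ (Theorem~\ref{thm:ode}). The
stationary points of $S_n$ supply the boundary data
(Section~\ref{sec:sphere}).

For $n=5$ the equation is the symmetric square of a Heun
equation, and we obtain $g_5$ with all its constants
(Theorem~\ref{thm:n5}). The Heun equation turns out to be one
found by \citet{Elkies1998} in his study of Shimura curves
(Proposition~\ref{prop:shimura}), and this is what rules out a
hypergeometric formula. For $n=6$ the order drops from four to
two, and $g_6'$ is an elliptic period (Theorem~\ref{thm:n6}). For
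$n\ge7$ the monodromy group is too large for any reduction to
equations of low order (Theorem~\ref{thm:large}).
Section~\ref{sec:open} lists what remains open.

The formulae \eqref{eq:classical} are due to \citet{Fisher1930}
and \citet{McKay1933}. Later work has been recursive, local or
approximate. \citet{Geary1947} iterated an integral relation
between $g_n$ and $g_{n-1}$ numerically up to $n=8$, and
\citet{Mulholland1970,Mulholland1977} analysed the singularities
of $g_n$. \citet{NHN2016} gave recurrences in $n$ for the joint
law of $(S_n,K_n)$ and its moments, and \citet{NHO2021}
approximated $g_n$ by cosine series. The closest use of
differential equations is by \citet{MOT2015}, who derived an
equation of order $3n$ for the density of a sum of $n$ cubes of
standard normal variables. Their method needs independent
summands, which centring and studentising destroy. In algebraic
geometry, symmetric squares and arithmetic groups are known to
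arise from pencils of K3 surfaces with many symmetries
\citep{Smith2006,Hashimoto2011}, and the complex level sets of
$S_5$ form such a pencil.

What the present paper adds is the equation for $g_n$, the laws
of $S_5$ and $S_6$, and the classification of sample sizes. We
know of no earlier closed form for $g_n$ with $n>4$, and of no
earlier impossibility result. The local analysis in
Section~\ref{sec:sphere} is essentially Mulholland's. Excluding
hypergeometric solutions by comparing an arithmetic group with
the triangle groups is an idea of \citet{Krammer1996}, and the
Galois theory of reduction to lower order goes back to
\citet{Singer1985}.

\section{Spherical representation and the singularities of $g_n$}
\label{sec:sphere}

The normalised residual vector $u$ is uniform on
$\sph=\{u\in\R^n:\sum u_i=0,\ \sum u_i^2=1\}$, a sphere of area
$|\sph|=2\pi^{(n-1)/2}/\Gamma\{(n-1)/2\}$
\citep[Lemma~1]{Lawford2026}. Put $z=\sqrt n\,u$, so that
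$S=S_n=n^{-1}\sum z_i^3$. The density $g_n$ is even. Write
$\nu=(n-4)/2$ and, for $1\le j\le n-1$,
\[
s_j=\frac{n-2j}{\{j(n-j)\}^{1/2}},\qquad
\kappa_j=\frac{3n}{2\{j(n-j)\}^{1/2}},\qquad
Q_n(s)=\prod_{j=1}^{n-1}(s-s_j).
\]
Then $s_1>\dots>s_{n-1}$ and $s_{n-j}=-s_j$.

\begin{lemma}\label{lem:crit}
The stationary points of $S$ on $\sph$ are the vectors with two
distinct coordinate values. At each of the $\binom nj$ points
where the larger value occurs $j$ times, $S=s_j$, and the
quadratic part of $S$ is $\kappa_j(|\xi_+|^2-|\xi_-|^2)$ in
orthonormal tangent coordinates $\xi_+\in\R^{j-1}$,
$\xi_-\in\R^{n-j-1}$.
\end{lemma}

\begin{proof}
The gradient on $\sph$ is
\begin{equation}\label{eq:grad}
\nabla S=3n^{-1/2}\,(z_i^2-Sz_i-1)_{i=1}^n .
\end{equation}
It vanishes exactly when the $z_i$ take two values, which must be
$z_+=\{(n-j)/j\}^{1/2}$ and $z_-=-1/z_+$; then $S=z_++z_-=s_j$.
A tangent vector $\xi$ sums to zero on each of the two blocks of
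equal coordinates. If $|\xi|=1$, the coefficient of $t^2$ in
$S(u\cos t+\xi\sin t)$ is
$3\sum z_i\xi_i^2-\frac32s_j
=\frac32(z_+-z_-)(|\xi_+|^2-|\xi_-|^2)$.
\end{proof}

\begin{lemma}\label{lem:sing}
Let $n\ge5$ and let $j\le n-2$ be odd. Near $s_j$,
$g_n(s)=\phi_j(s)+(s_j-s)_+^{\nu}\,\psi_j(s)$, where $\phi_j$ and
$\psi_j$ are smooth, $\phi_1=0$, and
\[
\psi_j(s_j)=(-1)^{(j-1)/2}\binom nj
\frac{\Gamma\{(n-1)/2\}}{2\sqrt\pi\,\Gamma\{(n-2)/2\}}\,
\kappa_j^{-(n-2)/2}.
\]
\end{lemma}

\begin{proof}
The part of the sphere away from the stationary points contributes
a smooth density. Near one of them, take Morse coordinates with
unit Jacobian at the origin, and put $x=(s-s_j)/\kappa_j$,
$p=(j-1)/2$ and $q=(n-j-1)/2$. For $p\ge1$, averaging over the
directions of $\xi_\pm$ shows that its contribution to the density
of $x$ is
\[
\frac{\pi^{p+q}}{\Gamma(p)\Gamma(q)}\int_{\max(0,-x)}^\infty
(x+y)^{p-1}y^{q-1}\chi(x+y,y)\,dy,
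\]
with $\chi$ smooth and compactly supported and
$\chi(0,0)=1/|\sph|$. As $p$ is an integer, the integral over
$(0,\infty)$ is smooth in $x$. For $x<0$ we must subtract the
integral over $(0,-x)$. This adds $|x|^{p+q-1}$ times a smooth
function whose value at $0$ is
$(-1)^p\pi^{p+q}/\{\Gamma(p+q)|\sph|\}$. For $p=0$ the same term is
the whole contribution. Now use $p+q=\nu+1$ and sum over the
$\binom nj$ points.
\end{proof}

\section{A differential equation}\label{sec:ode}

Write $\prod_i(X-z_i)=\sum_kc_kX^{n-k}$, so that $c_0=1$, $c_1=0$,
$c_2=-n/2$, $c_3=-nS/3$ and $c_{n+1}=0$. Put $D=d/ds$ and
\[
d_k(s)=-\frac kn\,\E(c_k\mid S=s)\,g_n(s).
\]
Thus $d_1=0$, $d_2=g_n$, $d_3=sg_n$ and $d_{n+1}=0$.

\begin{lemma}\label{lem:green}
For $3\le k\le n$, as distributions on $\R$,
\begin{equation}\label{eq:dk}
Dd_{k+1}=\Bigl(sD-\frac{n+k-6}3\Bigr)d_k
-\frac{n-k+1}{k-1}\,Dd_{k-1}
-\frac{(n-k+1)(n-k+2)}{3(k-2)}\,d_{k-2}.
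\end{equation}
\end{lemma}

\begin{proof}
With $\partial_i=\partial/\partial z_i$ we have
$\partial_i^2c_k=0$, $\sum\partial_ic_k=-(n-k+1)c_{k-1}$,
$\sum z_i\partial_ic_k=kc_k$ and
$\sum z_i^2\partial_ic_k=(k+1)c_{k+1}-c_1c_k$. By
\eqref{eq:grad},
\begin{equation}\label{eq:gradck}
\nabla S\cdot\nabla c_k=3\{(k+1)c_{k+1}-kSc_k+(n-k+1)c_{k-1}\}.
\end{equation}
The Laplacian of the hyperplane $\sum z_i=0$ is
$\sum\partial_i^2-n^{-1}(\sum\partial_i)^2$, and $c_k$ is
homogeneous of degree $k$. Its Laplacian on $\sph$ is therefore
\[
\Delta c_k=-(n-k+1)(n-k+2)c_{k-2}-k(k+n-3)c_k .
\]
Substituting these expressions in Green's formula
$\E\{f'(S)\nabla S\cdot\nabla c_k\}=-\E\{f(S)\Delta c_k\}$, for
test functions $f$, gives \eqref{eq:dk}.
\end{proof}

Define differential operators by $\Lambda_3=s$ and, for
$3\le k\le n$,
\begin{equation}\label{eq:Lambda}
\Lambda_{k+1}=\Bigl(sD+\frac{2k-n-3}3\Bigr)\Lambda_k
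-\frac{n-k+1}{k-1}D^2\Lambda_{k-1}
-\frac{(n-k+1)(n-k+2)}{3(k-2)}D^2\Lambda_{k-2},
\end{equation}
where $\Lambda_1=0$ and $D^2\Lambda_2$ is read as $D$. Put
$L_n=\Lambda_{n+1}$. Let $\widehat L_n$ be the image of $L_n$ under
the Fourier--Laplace isomorphism $s\mapsto\partial_t$,
$D\mapsto-t$.

\begin{theorem}\label{thm:ode}
For $n\ge3$, $L_ng_n=0$ as a distribution on $\R$. Moreover:
\begin{enumerate}
\item[(i)] $L_n=Q_nD^{n-2}+\frac{n-2}2Q_n'D^{n-3}+\cdots$;
\item[(ii)] $L_n$ is Fuchsian, and its solutions have growth
exponents $(n-2k)/3$, $3\le k\le n$, at infinity;
\item[(iii)] $\widehat L_n$ has order $n-1$ and leading
coefficient $(-t)^{n-2}$. At $t=0$ it is regular singular, with
exponents $0$ and $(2k-n-3)/3$, $3\le k\le n$. At infinity it has
the formal solutions $e^{s_jt}t^{-(n-2)/2}\{1+O(1/t)\}$,
$1\le j\le n-1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Applying $D^{k-3}$ to \eqref{eq:dk} shows inductively that
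$D^{k-3}d_k=\Lambda_kg_n$ for $3\le k\le n+1$. Hence $L_ng_n=0$.

By \eqref{eq:Lambda}, $\Lambda_k$ has order $k-3$. Its leading
coefficient $q_k$ is monic of degree $k-2$ and satisfies
$q_{k+1}=sq_k-\frac{n-k+1}{k-1}q_{k-1}$, with $q_2=1$ and $q_3=s$.
At a stationary point \eqref{eq:gradck} vanishes, so the numbers
$-kc_k/n$ obey the same recurrence with $s=s_j$ and the same
initial values. As $c_{n+1}=0$, we get $q_{n+1}(s_j)=0$ for every
$j$, and so $q_{n+1}=Q_n$.

Every monomial $s^aD^b$ in $L_n$ has $a-b\le1$, and those with
$a-b=1$ sum to $s\prod_{k=3}^n\{sD+(2k-n)/3\}$. Since $Q_n$ has
simple zeros, this proves (ii). Since $sD\mapsto-t\partial_t-1$, it
also proves the first two sentences of (iii).

The operator $\widehat L_n$ annihilates $\E e^{tS}$. By
Lemma~\ref{lem:crit} and stationary phase, along the positive
imaginary axis this function has a termwise differentiable
expansion
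$\sum_je^{s_jt}t^{-(n-2)/2}(\beta_{j0}+\beta_{j1}t^{-1}+\cdots)$.
No $\beta_{j0}$ vanishes, because the stationary points at one level
contribute equally. The $s_j$ are distinct, so each of the $n-1$
series is a formal solution, which completes (iii). Finally let $R$
be the coefficient of $D^{n-3}$ in $L_n$. Substituting the $j$th
series in $\widehat L_n$ gives, to leading order,
$\frac{n-2}2Q_n'(s_j)-R(s_j)=0$. As $\deg R\le n-2$, this proves (i).
\end{proof}

\begin{remark}\label{rem:local}
The theorem shows that $g_n$ is analytic between consecutive $s_j$.
At $s_j$ the leading coefficient has a simple zero, so at least
$n-3$ independent solutions are holomorphic there. By (i) the
exponents are $0,\dots,n-4$ and $\nu$, and the Wronskian is
$Q_n^{-(n-2)/2}$. The local monodromy $T_j$ thus has
$\rank(T_j-1)\le1$ and $\det T_j=(-1)^n$. For odd $n$, every solution
is $h_1+(s-s_j)^\nu h_2$ with $h_1,h_2$ holomorphic at $s_j$.
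Operators of a similar shape were studied by \citet{GS2007}.
\end{remark}

The first two operators are $L_3=(s^2-\frac12)D+s$ and
$L_4=Ds(s^2-\frac43)D+\frac89s$, which annihilate the functions in
\eqref{eq:classical}.

\section{Exact laws for $n=5,6$}\label{sec:small}

\subsection{$n=5$}

Here $s_1=3/2$, $s_2=6^{-1/2}$ and
$Q=Q_5=(s^2-\frac94)(s^2-\frac16)$. With
$v=\frac5{36}s^2-\frac1{16}$, Appendix~\ref{app:ops} gives
\begin{equation}\label{eq:L5}
L_5=QD^3+\tfrac32Q'D^2+(\tfrac12Q''+4v)D+2v'.
\end{equation}
This is the standard form of a symmetric square: its solutions are
the products of two solutions of
\begin{equation}\label{eq:heun}
Qy''+\tfrac12Q'y'+vy=0 .
\end{equation}
Let $\Hl(a,q;\alpha,\beta,\gamma,\delta;w)$ denote Heun's function,
the solution $1+O(w)$ of
\[
y''+\Bigl(\frac\gamma w+\frac\delta{w-1}
+\frac{\alpha+\beta+1-\gamma-\delta}{w-a}\Bigr)y'
+\frac{\alpha\beta w-q}{w(w-1)(w-a)}\,y=0
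\]
that is holomorphic at $w=0$.

\begin{theorem}\label{thm:n5}
For $6^{-1/2}<|s|<3/2$, with $w=(27-12s^2)/25$,
\begin{equation}\label{eq:outer}
g_5(s)=\frac{4\sqrt{15}}{27\pi}\,w^{1/2}\,
\Hl\bigl(\tfrac{27}{25},\tfrac3{100};\tfrac1{12},\tfrac5{12},
\tfrac12,\tfrac12;w\bigr)\,
\Hl\bigl(\tfrac{27}{25},\tfrac{11}{20};\tfrac7{12},\tfrac{11}{12},
\tfrac32,\tfrac12;w\bigr).
\end{equation}
For $|s|\le6^{-1/2}$,
\begin{equation}\label{eq:inner}
g_5(s)=\frac{4\sqrt{15}}{9\pi(1-6a_1)^{1/2}}
\sum_{m\ge0}a_ms^{2m},
\end{equation}
where $(a_m)$ is the unique sequence with $a_0=1$, $a_m\to0$ and,
for $m\ge1$,
\begin{equation}\label{eq:am}
3m(116m^2+3)a_m=2(2m-1)(6m-1)(6m-5)a_{m-1}
+27m(m+1)(2m+1)a_{m+1}.
\end{equation}
All the $a_m$ are positive.
\end{theorem}

\begin{proof}
Let $g_{\rm out}$ and $g_{\rm in}$ be the solutions of $L_5$ that
equal $g_5$ on $(s_2,s_1)$ and on $(-s_2,s_2)$.

\emph{Outer interval.} By Lemma~\ref{lem:sing}, $g_{\rm out}$ is the
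solution with exponent $\frac12$ at $s_1$, and
$g_{\rm out}\sim C_1(s_1-s)^{1/2}$ with $C_1=8/(3\sqrt{15}\,\pi)$.
It is therefore a multiple of the product of the solutions of
\eqref{eq:heun} with exponents $0$ and $\frac12$. In the variable
$w$, \eqref{eq:heun} is Heun's equation with the first set of
parameters in \eqref{eq:outer}. Its solution with exponent
$\frac12$ is $w^{1/2}$ times the second Heun function. The constant
follows from $(s_1-s)^{1/2}\sim\frac56w^{1/2}$.

\emph{Inner interval.} Lemma~\ref{lem:sing} with $j=3$, evenness
and Remark~\ref{rem:local} show that $g_{\rm in}$ is holomorphic at
$\pm s_2$ and that, just to the right of $s_2$,
\begin{equation}\label{eq:jump}
g_{\rm out}=g_{\rm in}-f,\qquad f=C_2(s-s_2)^{1/2}h(s),\qquad
C_2=\frac{10}\pi\kappa_2^{-3/2},
\end{equation}
with $h$ holomorphic and $h(s_2)=1$. So $g_{\rm in}$ is even and
holomorphic in $|s|<3/2$, and its Taylor coefficients tend to zero.
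They satisfy \eqref{eq:am} by \eqref{eq:L5power} in
Appendix~\ref{app:ops}. The two coefficients on the right of
\eqref{eq:am} are positive, and their sum is less than $306m^3$,
hence less than the coefficient on the left. A solution tending to
zero therefore cannot attain a positive maximum or a negative minimum
at an index $m\ge1$. It is thus determined by $a_0$, and is
non-negative when $a_0=1$. It is then positive, since $a_m=0$ would
force $a_{m-1}=0$.

\emph{Normalisation.} The quadratic form
$\mathcal B(y)=Q(y'^2-2yy'')-Q'yy'-4vy^2$ has derivative $-2yL_5y$.
It is therefore constant on each solution, and invariant under
monodromy. If $y$ is $|s-s_j|^{1/2}$ times a holomorphic function with
value $C$ at $s_j$, on the side where $Q<0$, then letting $s\to s_j$
gives $\mathcal B(y)=-|Q'(s_j)|C^2/4$. We have $|Q'(s_1)|=25/4$,
$|Q'(s_2)|=25/(6\sqrt6)$ and $C_2^2=64\sqrt6/(45\pi^2)$, so
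\[
\mathcal B(g_{\rm out})=-\frac{20}{27\pi^2},\qquad
\mathcal B(f)=-\frac{40}{27\pi^2}.
\]
Now $T_2g_{\rm in}=g_{\rm in}$ and $T_2f=-f$, so these two solutions
are $\mathcal B$-orthogonal, and \eqref{eq:jump} gives
$\mathcal B(g_{\rm in})=20/(27\pi^2)$. Evaluation at $s=0$ gives
$\mathcal B(g_{\rm in})=g_5(0)^2(1-6a_1)/4$, and \eqref{eq:inner}
follows.
\end{proof}

\begin{corollary}[Bimodality]\label{cor:bimodal}
The density $g_5$ is strictly increasing on $[0,6^{-1/2}]$ and
strictly decreasing on $[6^{-1/2},3/2]$.
\end{corollary}

\begin{proof}
The first claim holds because $a_m>0$. On $(s_2,s_1)$ put
$\tau=\int_s^{s_1}(-Q)^{-1/2}ds$. Substituting $s^2$ for $s$ shows
that $\tau$ ranges over an interval of length at most $\pi/(2s_2)$.
By \eqref{eq:L5}, $\eta=dg_5/d\tau$ satisfies
$-\eta_{\tau\tau}+4v\eta=-2v_\tau g_5\ge0$, and $\eta$ is positive at
both ends because $C_1,C_2>0$. On a maximal interval where $\eta<0$
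we would have $\int(\eta_\tau^2+4v\eta^2)\,d\tau\le0$. But
$4v\ge-\frac14$, and Wirtinger's inequality gives
$\int\eta_\tau^2\ge4s_2^2\int\eta^2=\frac23\int\eta^2$. Hence
$\eta\ge0$, and analyticity makes the monotonicity strict.
\end{proof}

The dip is shallow: $g_5(0)\approx0.60612$ and
$g_5(6^{-1/2})\approx0.60929$.

Let $\Gamma^*\subset\mathrm{PSL}_2(\R)$ be the group of elements of
positive norm, modulo scalars, that normalise a maximal order in the
quaternion algebra over $\mathbb Q$ of discriminant $10$. It is a
cocompact arithmetic Fuchsian group. Its quotient of the upper
half-plane is a Shimura curve of genus zero, with elliptic points of
orders $3,2,2,2$. \citet[Section~4]{Elkies1998} showed that, in a
coordinate $\lambda$ that places these points at $0,2,27,\infty$, the
quotient map is inverted by a ratio of two solutions of
\begin{equation}\label{eq:elkies}
\lambda(\lambda-2)(\lambda-27)F''
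+\frac{10\lambda^2-203\lambda+216}6F'+\frac{7\lambda-56}{144}F=0;
\end{equation}
see also \citet{Yang2013}. In particular $\Gamma^*$ is the projective
monodromy group of \eqref{eq:elkies}.

\begin{proposition}\label{prop:shimura}
The substitution $\lambda=9/(2s^2)$, $y=\lambda^{1/12}F$ transforms
\eqref{eq:heun} into \eqref{eq:elkies}.
\end{proposition}

\begin{proof}
With $\theta=\lambda\,d/d\lambda=-\frac12sD$, the operator in
\eqref{eq:heun} is a rational multiple of
\[
\lambda^2\theta(\theta+\tfrac12)-\lambda(29\theta^2+\tfrac3{16})
+54(\theta-\tfrac1{12})(\theta-\tfrac5{12}).
\]
Replacing $\theta$ by $\theta+\frac1{12}$ gives $\lambda$ times the
operator in \eqref{eq:elkies}.
\end{proof}

\subsection{$n=6$}

Here $s_1=4/\sqrt5$, $s_2=2^{-1/2}$ and $s_3=0$. Put $x=5s^2/4$,
which sends these points to $4$, $5/8$ and $0$, and let
\[
A=9-20x+10x^2+10x^3,\qquad
B=54-180x+190x^2-210x^3+165x^4+8x^5 .
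\]
Expansion shows that
\begin{equation}\label{eq:disc}
\delta:=4A^3-B^2=x^3(5-8x)^2(4-x)^5 .
\end{equation}
For $0<x<4$ and $x\ne5/8$, the cubic $X^3-3AX+B$ therefore has three
real zeros $r_1<r_2<r_3$.

\begin{theorem}\label{thm:n6}
The density $g_6$ is continuous and vanishes at $\pm4/\sqrt5$. For
$0<s<4/\sqrt5$ and $s\ne2^{-1/2}$,
\begin{equation}\label{eq:g6}
g_6'(s)=-\frac{5\,\EK(m)}{2\pi(r_3-r_1)^{1/2}},\qquad
m=\frac{r_3-r_2}{r_3-r_1},
\end{equation}
where $\EK(m)=\frac\pi2\,{}_2F_1(\frac12,\frac12;1;m)$. In particular
$S_6$ is unimodal.
\end{theorem}

\begin{proof}
By stationary phase the characteristic function is $O(t^{-2})$, so
$g_6$ is continuous. Put $p=x(5-8x)(4-x)$. Appendix~\ref{app:ops}
shows that $dg_6/ds$, regarded as a function of $x$, solves
\begin{equation}\label{eq:pf}
(py')'+\tfrac{10}9(7x-10)y=0,
\end{equation}
where primes now denote $d/dx$.

Let $\omega$ and $\zeta$ be the integrals of $1$ and $X$ against
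$|X^3-3AX+B|^{-1/2}dX$ over $(r_2,r_3)$, so that
$\omega=2\EK(m)(r_3-r_1)^{-1/2}$. The classical Picard--Fuchs system
of a Weierstrass cubic is
\[
12\delta\,\omega'=-\delta'\omega-2\varepsilon\zeta,\qquad
12\delta\,\zeta'=2A\varepsilon\omega+\delta'\zeta,\qquad
\varepsilon=2AB'-3A'B .
\]
In our case $\varepsilon=-10\delta/p$ and $\delta'=20\ell\delta/p$,
where $\ell=3-10x+4x^2$. Thus
\[
p\,\omega'=-\tfrac53(\ell\omega-\zeta),\qquad
p\,\zeta'=-\tfrac53(A\omega-\ell\zeta).
\]
Since $A-\ell^2=2(1-x)p$, it follows that
$(p\omega')'=-\frac53\{\ell'+\frac{10}3(1-x)\}\omega$. This is
\eqref{eq:pf}.

At $x=0$ and at $x=4$ both exponents of \eqref{eq:pf} are zero, so a
solution with a finite limit there is determined by that limit. The
zeros of the cubic tend to $(-6,3,3)$ and $(-54,27,27)$ respectively,
so the right-hand side of \eqref{eq:g6} tends to $-5/12$ and $-5/36$.
Lemma~\ref{lem:sing} gives $\psi_1(s_1)=5/36$ and $\psi_3(0)=-5/6$.
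Hence $dg_6/ds\to-5/36$ as $s\uparrow s_1$ and, by evenness,
$dg_6/ds\to-5/12$ as $s\downarrow0$. This proves \eqref{eq:g6} on both
intervals.
\end{proof}

The elliptic family in \eqref{eq:disc} has four singular fibres, and
so belongs to the classification of \citet{Herfurtner1991}.

\paragraph{Checks against exact moments.}
Let $\mu_r=\E S_n^r$. Integrating $L_5g_5=0$ against $s^{2r-1}$ gives
\[
32r(9r^2-1)\mu_{2r}=(2r-1)\{12(29r^2-29r+8)\mu_{2r-2}
-27(r-1)(2r-3)\mu_{2r-4}\},
\]
whence $\mu_2=3/8$ and $\mu_4=81/224$ for $n=5$. Integrating
\eqref{eq:M6} against $1$ and $s^2$ gives $\mu_2=8/21$ and
$\mu_4=2048/5005$ for $n=6$. All four values agree with the formulae
that go back to \citet{Fisher1930},
\[
\mu_2=\frac{6(n-2)}{(n+1)(n+3)},\qquad
\mu_4=\frac{108(n-2)(n^2+27n-70)}{(n+1)(n+3)(n+5)(n+7)(n+9)} .
\]

\section{The existence of closed forms}\label{sec:closed}

Consider towers $\C(s)=F_0\subset F_1\subset\dots\subset F_l$ of
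differential fields of meromorphic functions on a disc. A function has
\emph{hypergeometric form} if it lies in such a tower in which each
step adjoins one of the following, with its derivatives:
\begin{enumerate}
\item[(a)] an element algebraic over the preceding field;
\item[(b)] a primitive of an element of that field, or the exponential
of such a primitive;
\item[(c)] a function $y\circ\varphi$, where $y$ solves a Gauss
hypergeometric equation with arbitrary complex parameters and
$\varphi$ is a non-constant algebraic function of $s$.
\end{enumerate}
This class contains the elementary functions, and the complete
elliptic integrals and Legendre functions of algebraic arguments. It is
closed under differentiation and indefinite integration, so a density
belongs to it if and only if its distribution function does.

A function is \emph{reducible to order $r$} if it lies in a tower whose
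steps are of type (a) or adjoin a solution of a homogeneous linear
equation of order at most $r$ over the preceding field. Hypergeometric
form implies reducibility to order two.

\begin{theorem}[Classification]\label{thm:main}
If $n\in\{3,4,6\}$, then $g_n$ has hypergeometric form on each interval
$(s_{j+1},s_j)$. For every other $n\ge3$, it does not have
hypergeometric form on any subinterval of $(s_2,s_1)$.
\end{theorem}

The first statement follows from \eqref{eq:classical} and
Theorem~\ref{thm:n6}. The second follows from
Proposition~\ref{prop:no5} and Theorem~\ref{thm:large} below.

We use two standard facts of differential Galois theory
\citep{vdPS2003}. The Galois group of a Fuchsian equation is the
Zariski closure of its monodromy group. Also, if $\mathcal E/F$ and
$F'/F$ are Picard--Vessiot extensions, then $\Gal(\mathcal EF'/F')$ is
a normal subgroup of $\Gal(\mathcal E/F)$, and the quotient is also a
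quotient of $\Gal(F'/F)$. By adjoining all conjugates or all solutions
at each step, on a smaller disc, we may assume that every step of a
tower is Picard--Vessiot.

\subsection{$n=5$}

\begin{proposition}\label{prop:no5}
No non-zero solution of $L_5$ has hypergeometric form.
\end{proposition}

\begin{proof}
Suppose that one has, and let $\varphi_1,\dots,\varphi_k$ be the
arguments used in steps (c). By Proposition~\ref{prop:shimura}, the
projective monodromy of \eqref{eq:heun} is Zariski dense, and its
Wronskian $Q^{-1/2}$ is algebraic. We can therefore choose a finite
extension $F$ of $\C(s)$, containing the $\varphi_i$, over which the
Picard--Vessiot extension $\mathcal E$ of $L_5$ has group
$\mathrm{Sym}^2\mathrm{SL}_2\cong\PGL_2(\C)$. Let $\mathcal E_i/F$ be
the Picard--Vessiot extension of the $i$th Gauss equation pulled back
by $\varphi_i$, and put $F'=F\mathcal E_1\cdots\mathcal E_k$.

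\emph{Reduction to one Gauss equation.} The group $\PGL_2(\C)$ is
simple, so $\Gal(\mathcal EF'/F')$ is either trivial or the whole
group. In the second case it is unchanged by steps (a) and (b), whose
groups are finite or abelian. It then fixes our solution, which is
impossible. So $\mathcal E\subset F'$, and there is a surjection
$\Gal(F'/F)\to\PGL_2(\C)$. The normal subgroups
$\Gal(F'/\mathcal E_i)$ have trivial intersection. If each of them
mapped onto $\PGL_2(\C)$, so would their iterated commutator, which
lies in that intersection. Hence one of them has trivial image, that
is, $\mathcal E\subset\mathcal E_i$ for some $i$.

\emph{Commensurability.} The group
$\Gal(\mathcal E_i/F)\subset\mathrm{GL}_2(\C)$ maps onto $\PGL_2(\C)$.
It must then contain $\mathrm{SL}_2(\C)$, and the map is the natural
projection up to conjugacy. Let $Z$ be the compact Riemann surface with
function field $F$. On $Z$, with finitely many points removed, the
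pull-backs of \eqref{eq:elkies} by $\lambda$ and of the Gauss equation
by $\varphi_i$ thus have conjugate projective monodromy
representations. Both maps $Z\to\mathbb P^1$ are finite. After
conjugation, the projective monodromy group $\Theta$ of the Gauss
equation therefore shares a subgroup of finite index with $\Gamma^*$.
In particular $\Theta$ is discrete and preserves the limit set
$\R\cup\{\infty\}$.

\emph{Triangle groups.} The group $\Theta$ is generated by local
monodromies with $\gamma_0\gamma_1\gamma_\infty=1$. Each has a power
that is a local monodromy on $Z$. All local projective monodromies of
\eqref{eq:elkies} have finite order, and hence so do
$\gamma_0,\gamma_1,\gamma_\infty$. If any of them exchanged the two
half-planes, exactly two would. An element of $\PGL_2(\R)$ of finite
order and negative determinant is an involution, so $\Theta$ would be
dihedral, which it is not. Thus $\Theta$ is a non-elementary Fuchsian
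group generated by two elliptic elements with elliptic product. Such a
group is a triangle group \citep{Knapp1968}. But the arithmetic groups
of a quaternion algebra over $\mathbb Q$ are commensurable with a
triangle group only if the discriminant is $1$ or $6$
(\citealp{Takeuchi1977}; see also \citealp[Section~2.2]{Elkies1998}).
Here it is $10$, a contradiction.
\end{proof}

\subsection{$n\ge7$}

The case $n=6$ shows that $L_n$ can factorise. We control its factors
through $\widehat L_n$, which never does.

\begin{lemma}\label{lem:irred}
For every $n\ge3$, $\widehat L_n$ is irreducible over $\C(t)$.
\end{lemma}

\begin{proof}
Suppose it has a right factor of order $m$, with $1\le m\le n-2$. Let
$\rho\in\C(t)$ be the logarithmic derivative of the Wronskian of that
factor. We compute its residues from Theorem~\ref{thm:ode}(iii). At
each $t\ne0$ all solutions are holomorphic, so the residue is a
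non-negative integer. At $t=0$ it is $m\bar e-\binom m2$, where
$\bar e$ is the mean of some $m$ of the exponents of $\widehat L_n$. At
infinity the exponential parts are distinct, so the formal solutions of
the factor are spanned by $m$ of the $n-1$ series. Their Wronskian has
a non-zero Vandermonde determinant as leading coefficient, so
$\rho=\text{const}-m(n-2)/(2t)+O(t^{-2})$. The finite residues
therefore sum to $-m(n-2)/2$, which forces
\[
\bar e\le-(n-1-m)/2 .
\]
On the other hand, the exponents $e_1\le\dots\le e_{n-1}$ have sum zero
and consecutive gaps at most $\frac23$. The sequence
$e_i-\frac23(i-\frac n2)$ is thus non-increasing with sum zero, and its
first $m$ terms have non-negative sum. This gives
$\bar e\ge-(n-1-m)/3$, a contradiction.
\end{proof}

Let $\mathcal V$ be the solution space of $L_n$ at a regular point,
regarded as a monodromy representation.

\begin{lemma}\label{lem:factor}
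Let $n\ge7$. Then $\mathcal V$ has exactly one non-trivial composition
factor $W$. Its dimension $N$ is at least the number of
$k\in\{3,\dots,n\}$ with $3\nmid2k-n$, and exceeds that number if $n$
is odd. The span of the analytic continuations of any non-polynomial
solution has $W$ as a composition factor.
\end{lemma}

\begin{proof}
Let $\mathcal D$ be the Weyl algebra. We use the multiplicity of the
fibre over $t=0$ in the characteristic cycle of a holonomic
$\mathcal D$-module \citep{Malgrange1991}. It is additive in exact
sequences. For $\mathcal D/\mathcal DP$ it is the order of vanishing of
the leading coefficient of $P$. For a simple module of positive rank
that is regular at $0$, with local monodromy $T$, it is $\rank(T-1)$.

By Lemma~\ref{lem:irred}, $\mathcal D/\mathcal D\widehat L_n$ has
exactly one composition factor of positive rank. The others are
supported at the only finite singular point, and so equal
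$\mathcal D/\mathcal Dt$. There are $n-2-N$ of them, where
$N=\rank(T-1)$ and $T$ is the monodromy of $\widehat L_n$ at $0$. Each
non-integral exponent $(2k-n-3)/3$ gives an eigenvalue of $T$ other
than $1$. For odd $n$ the exponent $0$ is double, which forces a
logarithm and hence a non-trivial Jordan block with eigenvalue $1$.
This gives the stated bound on $N$.

Transforming back, $\mathcal D/\mathcal DL_n$ has $n-2-N$ factors
$\mathcal D/\mathcal DD=\C[s]$ and one further simple factor, which
must have rank $N$. As $L_n$ is Fuchsian, the monodromy $W$ of that
factor is irreducible. For a solution $y$, the module $\mathcal Dy$ is
a quotient of $\mathcal D/\mathcal DL_n$. If all its factors are
$\C[s]$, then some power of $D$ kills $y$, and $y$ is a polynomial.
Otherwise $W$ occurs in the solution space of the minimal equation of
$y$, which is the span of the continuations of $y$.
\end{proof}

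\begin{lemma}\label{lem:group}
Let $n\ge7$, and let $H$ be the Zariski closure of the monodromy group
in $\mathrm{GL}(W)$. Its identity component $H^0$ is $\mathrm{SL}_N$ or
$\mathrm{Sp}_N$ if $n$ is even, and $\mathrm{SL}_N$ or $\mathrm{SO}_N$
if $n$ is odd.
\end{lemma}

\begin{proof}
We use \citet[Theorem~1.4]{Katz1990}: a semisimple Lie algebra that
acts irreducibly on $W$, and is normalised by an element $\gamma$ with
$\rank(\gamma-1)=1$, is $\mathfrak{sl}(W)$ or $\mathfrak{sp}(W)$ if
$\det\gamma=1$, and $\mathfrak{sl}(W)$ or $\mathfrak{so}(W)$ if
$\det\gamma=-1$. By Remark~\ref{rem:local} and Lemma~\ref{lem:factor},
the generators $T_j$ act on $W$ with $\rank(T_j-1)\le1$ and determinant
$(-1)^n$, and not all trivially. Thus $H^0\subset\mathrm{SL}(W)$, and
it suffices to show that $H^0$ acts irreducibly. For even $n$ the
generators are unipotent, so $H$ is connected and we are done.

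Let $n$ be odd and put $d=(n-5)/2$, so that $(n-6)/3<d<\nu$. By
Remark~\ref{rem:local} and Theorem~\ref{thm:ode}(ii), every branch of
a function in $D^d\mathcal V$ is bounded near each $s_j$ and tends to
zero at infinity. By Liouville's theorem,
\begin{equation}\label{eq:liouville}
\text{no product of non-zero elements of $D^d\mathcal V$ is
single-valued.}
\end{equation}
In particular the non-zero quotient $D^d\mathcal V$ of $\mathcal V$ has
no trivial subrepresentation, so we may regard $W$ as a subspace of it.

By Clifford's theorem, $H$ permutes the $H^0$-isotypic components of
$W$ transitively. If there are several, some $T_j$ moves one of them,
and $T_j-1$ is injective on that component. So all the components are
lines $\C y_1,\dots,\C y_N$. As the determinants are $\pm1$, the
function $(y_1\cdots y_N)^2$ is single-valued, contrary to
\eqref{eq:liouville}.

Hence $W=W_1\otimes W_2$, where $H^0$ acts irreducibly on $W_1$ and
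trivially on $W_2$, and each $T_j$ has the form $\alpha\otimes\beta$.
One of $\alpha,\beta$ is not scalar. If $\alpha$ is not, choose $w_1$
independent of $\alpha w_1$; then $T_j-1$ is injective on
$w_1\otimes W_2$, so $\dim W_2=1$, as required. If $\beta$ is not, then
likewise $\dim W_1=1$. In that case $H^0$ consists of scalars of
determinant one, so $H$ is finite, and the product over an orbit
contradicts \eqref{eq:liouville}.
\end{proof}

\begin{theorem}\label{thm:large}
Let $n\ge7$ and $r<r_n=\max\{4,\lfloor2(n-2)/3\rfloor\}$. Then no
non-polynomial solution of $L_n$ is reducible to order $r$. In
particular $g_n$ is not reducible to order $r$ on any subinterval of
$(s_2,s_1)$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:factor}, $N\ge r_n$ for even $n$ and $N\ge r_n+1$ for
odd $n$. By Lemma~\ref{lem:group}, the Lie algebra $\mathfrak h$ of $H$
is then simple. Its smallest non-trivial representation has dimension
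$N$, except for $\mathfrak{so}_5$ and $\mathfrak{so}_6$, where it has
dimension $4$. These exceptions can occur only for $n=7,9$, where
$r_n=4$. So every homomorphism $\mathfrak h\to\mathfrak{gl}_r$ is zero.

Suppose that a non-polynomial solution $y$ lies in the top field $F_l$
of a tower of order $r$. Let $\mathcal E/\C(s)$ be the Picard--Vessiot
extension of the minimal equation of $y$, and put
$G_i=\Gal(\mathcal EF_i/F_i)$. By Lemma~\ref{lem:factor}, $G_0$ maps
onto $H$. By Levi's theorem it has a closed connected subgroup $J$ with
Lie algebra $\mathfrak h$.

Each $G_i/G_{i+1}$ is finite or a quotient of an algebraic subgroup of
$\mathrm{GL}_r$. A non-zero homomorphism from $\mathfrak h$ to its Lie
algebra would lift to $\mathfrak{gl}_r$, again by Levi's theorem. By
induction $J\subset G_l$, so $J$ fixes $y$. The same holds for every
conjugate of $J$ in $G_0$. Hence $J$ fixes the whole orbit $G_0y$,
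which spans the solution space, and $J$ is trivial. This is a
contradiction.

Finally, $g_n$ vanishes to order exactly $\nu$ at $s_1$, by
Lemma~\ref{lem:sing}. A polynomial solution of $L_n$ has degree at most
$(n-6)/3<\nu$, so $g_n$ is not a polynomial on $(s_2,s_1)$.
\end{proof}

\section{Discussion and open problems}\label{sec:open}

The two obstructions differ in kind. The density $g_5$ is reducible to
order two, and only the commensurability class of a discrete group
separates it from the Gauss functions. Integrating the kurtosis out of
Lawford's elliptic density thus leaves the hypergeometric class. For
$n\ge7$ the order itself is the obstruction, and it grows linearly with
$n$. No family of special functions with differential equations of
bounded order can therefore cover all sample sizes. We close with two
questions that are not settled here.

\begin{openproblem}[Unimodality]
The density $g_n$ is unimodal for $n=4,6$ and is not for $n=3,5$. Is it
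unimodal for every $n\ge7$? Let $k_n(s)=\E(K_n\mid S_n=s)$. The case
$k=3$ of Lemma~\ref{lem:green} is equivalent to
\[
(k_n-1-s^2)\,g_n'=-\{k_n'+\tfrac13(n-6)s\}\,g_n .
\]
Since $K_n\ge1+S_n^2$, it would be enough to show that $k_n$ increases
with $|s|$.
\end{openproblem}

\begin{openproblem}[The central value for $n=5$]
The point $s=0$ corresponds to $\lambda=\infty$, a point of the Shimura
curve with complex multiplication by $\mathbb Q(\sqrt{-2})$. This
suggests a formula of Chowla--Selberg type. Numerically,
\eqref{eq:inner} agrees to six decimals with
\[
g_5(0)\overset{?}{=}
\frac{\Gamma(\frac18)^2\,\Gamma(\frac38)^2}{12\sqrt2\,\pi^3}.
\]
Prove this identity.
\end{openproblem}

The same classification can be sought for the kurtosis marginal. The
complex level sets of $K_5$ give the pencil of quartic surfaces studied
by \citet{Hashimoto2011}, whose period map would be the natural
starting point.

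\appendix
\section{The operators for $n=5,6$}\label{app:ops}

For $n=5$, \eqref{eq:Lambda} gives
\begin{align*}
\Lambda_4&=(s^2-\tfrac32)D+\tfrac13s,\\
\Lambda_5&=s(s^2-\tfrac{13}6)D^2+\tfrac73(s^2-1)D+\tfrac13s,\\
L_5&=(s^4-\tfrac{29}{12}s^2+\tfrac38)D^3+(6s^3-\tfrac{29}4s)D^2
+(\tfrac{59}9s^2-\tfrac83)D+\tfrac59s .
\end{align*}
The last line is \eqref{eq:L5}. On monomials,
\begin{equation}\label{eq:L5power}
L_5s^k=(k+\tfrac13)(k+1)(k+\tfrac53)s^{k+1}
-\tfrac1{12}k(29k^2+3)s^{k-1}+\tfrac38k(k-1)(k-2)s^{k-3}.
\end{equation}

For $n=6$, put $y=Dg_6$. Then
\begin{align*}
\Lambda_4g_6&=(s^2-2)y,\\
\Lambda_5g_6&=s(s^2-3)Dy+\tfrac53(s^2-2)y,\\
\Lambda_6g_6&=(s^4-\tfrac72s^2+1)D^2y+5s(s^2-2)Dy
+\tfrac19(35s^2-31)y .
\end{align*}
The case $k=6$ of \eqref{eq:dk} is
$(sD-2)d_6-\frac15Dd_5-\frac16d_4=0$. Since $D^2(sD-2)=sD^3$, two
differentiations are enough here, and they give
$(s\Lambda_6-\frac15D\Lambda_5-\frac16D\Lambda_4)g_6=0$. With
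$Q_6=s(s^2-\frac12)(s^2-\frac{16}5)$, this reads
\begin{equation}\label{eq:M6}
D(Q_6\,Dy)+\tfrac59s(7s^2-8)y=0
\end{equation}
as a distribution on $\R$. The substitution $x=5s^2/4$ turns it into
\eqref{eq:pf}.

\section{Computation}\label{app:comp}

Write \eqref{eq:am} as $\beta_ma_m=\alpha_ma_{m-1}+\gamma_ma_{m+1}$.
The ratios $\rho_m=a_m/a_{m-1}$ satisfy
$\rho_m=\alpha_m/(\beta_m-\gamma_m\rho_{m+1})$. Backward iteration
gives $\rho_3\approx0.252455$, $\rho_2\approx0.177863$ and
$a_1=\rho_1\approx0.0304705$. Then \eqref{eq:inner} gives
$g_5(0)\approx0.606115$ and $g_5(6^{-1/2})\approx0.609289$. None of the
proofs depends on these decimals.

\end{document}
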